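\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{In-Context Learning Dynamics of Linear Transformers\\
with Diagonal Context Covariance:\\
A Short Proof and a Gaussian Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear transformers are among the few models of in-context learning whose
training can be followed analytically. Mainali and Teixeira (2025) gave
closed-form dynamics for one linear attention head, trained by averaged
gradient flow on vector-valued regression, when the tasks, the weights and the
empirical covariance of the context share an eigenbasis. We give a short proof
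of their result under their assumptions. It has three steps: (1) a sign symmetry
keeps diagonal weights diagonal; (2) each coordinate of the error is then a
product of three independent scalars, which gives both the loss and the
equations of motion; and (3) from a balanced start, the reciprocal of each mode
obeys a linear equation. We also show that the assumption on the empirical
covariance cannot be dropped. For independent anisotropic Gaussian inputs the
decoupled equations fail at every finite context length. We compute the correct
limit from positive diagonal initial weights, and in it sufficiently weak modes
vanish.
\end{abstract}

\section{Introduction}

A trained transformer can infer a rule from examples in its prompt and apply
that rule to a new input \citep{brown}. Linear regression is the standard test
case for this ability, called in-context learning (ICL), and one layer of linear
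attention is enough to exhibit it \citep{garg,oswald}. For such a layer,
\citet{mt} described the whole course of training on vector-valued regression.
Each eigenmode of the input covariance follows a logistic curve, at a rate
proportional to the square of its eigenvalue. They also obtained the fixed point,
a conservation law and the loss curve. We collect these statements, which
form their main result, as Theorem~\ref{thm:main}.

Our purpose is to prove that theorem more simply. The original derivation
differentiates the loss of one prompt with respect to the weight blocks and then
averages the resulting matrix products. We first use symmetry to restrict the
trajectory to diagonal weights, and then average the loss there. After that,
only scalars need to be differentiated. The complete proof is
Appendix~\ref{app:proof}.

One hypothesis needs care. The main text of \citet{mt} specifies Gaussian
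inputs. Their appendix takes the \emph{empirical} covariance of the context to
be diagonal in the population eigenbasis, while keeping its first two Gaussian
moments. Theorem~\ref{thm:main} is proved under that assumption. Gaussian samples
in dimension at least two do not satisfy it, and for them the claimed dynamics
are in general false. Theorem~\ref{thm:gauss} proves this and gives the corrected
loss and limit. It plays no part in the proof of Theorem~\ref{thm:main}.

\subsection{Related Work}

For scalar outputs, \citet{ahn} and \citet{zfb} identified the preconditioner
learned by one layer of linear attention. Both work with an explicit population
loss in the active weights, as we do. \citet{zsls} obtained a sigmoidal time
course for white inputs and small initial weights, and \citet{kwon} studied
diagonal dynamics in the long-context limit. For vector outputs and isotropic
inputs, \citet{chen} showed that the gradient flow of softmax attention
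preserves a decomposable form of the weights. These results concern different
models. We know of no proof of Theorem~\ref{thm:main} other than the original.

Exact learning curves of this kind go back to \citet{saxe}. The two-variable
system reached below is their system for one mode of a two-layer linear network,
and its conserved quantity and logistic solution are theirs. We integrate it by
the classical substitution for a Bernoulli equation.

The principle that the gradient of an invariant function is tangent to the
fixed set of an isometric symmetry is also classical \citep{palais}, and
\citet{ziyin} develops it for reflections in neural networks. \citet{musat} use
symmetries of the data to find invariant manifolds of transformer training, and
\citet{lutz} conjugate attention layers by separate permutations of features
and labels. Our first step applies this known principle to sign changes of the
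embedding coordinates. Finally, the thresholding in Theorem~\ref{thm:gauss}
resembles the effect of dropout on matrix factorization, where noise also
produces a penalty made of products of squared norms \citep{cavazza}.

\section{Model Setup}

\subsection{Architecture and Embedding}

A prompt consists of context inputs $X=(x_1,\dots,x_N)\in\R^{d\times N}$, their
labels $WX$ under a task matrix $W\in\R^{d\times d}$, and a query $x_q$ with
target $y_q=Wx_q$. The embedding and the layer are
\begin{equation}\label{eq:layer}
Z=\begin{pmatrix}X&x_q\\ WX&0\end{pmatrix},\qquad
f(Z)=Z+W^P\,\frac{ZZ^\top}{N}\,W^QZ .
\end{equation}
The prediction $\hat y$ is the lower half of the last column of $f(Z)$. It
depends on only four $d\times d$ blocks of the weights $\Theta=(W^P,W^Q)$. The
other blocks receive no gradient, so we set them to zero:
\[
W^P=\begin{pmatrix}0&0\\ p_1&p_2\end{pmatrix},\qquad
W^Q=\begin{pmatrix}q_1&0\\ q_2&0\end{pmatrix}.
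\]

\subsection{Task Statistics}

The inputs have covariance $\Sigma_x=USU^\top$, where $U$ is orthogonal and
$S=\diag(s_1,\dots,s_d)$ is positive definite. The tasks are
$W=U\Lambda U^\top$, with $\Lambda=\diag(\lambda_1,\dots,\lambda_d)$ random.
Rotating inputs and labels by $U^\top$, and conjugating the weights accordingly,
preserves the loss and the Euclidean metric on the weights. We therefore take
$U=I$.

Write $\hat S=XX^\top/N$, and put
\[
s_\alpha^\infty=\frac{(N+1)s_\alpha+\Tr S}{N},\qquad
S^\infty=\diag(s_1^\infty,\dots,s_d^\infty).
\]
These constants come from Gaussian sampling. If the $x_i$ are independent
$\mathcal N(0,S)$ vectors, each entry of $\hat S$ is an average of $N$
independent products of two Gaussian coordinates, so
\begin{equation}\label{eq:moments}
\E\hat S_{\alpha\beta}=s_\alpha\delta_{\alpha\beta},\qquad
\Var\hat S_{\alpha\beta}=\frac{s_\alpha s_\beta(1+\delta_{\alpha\beta})}{N},
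\qquad
\E(\hat S^2)_{\alpha\alpha}=\sum_\beta\E\hat S_{\alpha\beta}^2
=s_\alpha s_\alpha^\infty .
\end{equation}

A \emph{sign matrix} is a diagonal matrix with diagonal entries $\pm1$. We use
two hypotheses.
\begin{itemize}
\item[(H1)] $X$, $x_q$ and $\Lambda$ are independent and have finite moments.
The law of each is unchanged by left multiplication by any sign matrix. Also
$\E x_qx_q^\top=S$ and $\E\Lambda^2=I$.
\item[(H2)] $\hat S=\diag(\hat s_1,\dots,\hat s_d)$, with
$\E\hat s_\alpha=s_\alpha$ and $\E\hat s_\alpha^2=s_\alpha s_\alpha^\infty$.
\end{itemize}
The Gaussian inputs and tasks of \citet{mt} satisfy (H1). They impose (H2) in
the appendix subsection ``Change of Variables and Assumptions for Tractable
Dynamics''.

By \eqref{eq:moments}, Gaussian samples violate (H2) when $d\ge2$. The two
hypotheses are nevertheless compatible for every $S$ and $N$. Put
$r_\alpha=2s_\alpha+\Tr S$. Draw the inputs independently, equal to each of
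$\pm\sqrt{r_\alpha}\,e_\alpha$ with probability $s_\alpha/(2r_\alpha)$ and to zero
otherwise; this is possible because $\sum_\alpha s_\alpha/r_\alpha<1$. Then
$\hat S$ is diagonal, $\E\hat s_\alpha=s_\alpha$ and
$\Var\hat s_\alpha=s_\alpha(r_\alpha-s_\alpha)/N$, which gives (H2).

\subsection{Training Procedure}

As in \citet{mt}, training with a small learning rate $\eta$ and $P$ tasks per
epoch is modeled by averaging over tasks and inputs and passing to continuous
time:
\begin{equation}\label{eq:flow}
\dot\Theta=-\eta P\,\nabla\cL(\Theta),\qquad
\cL(\Theta)=\tfrac12\,\E\|\hat y-y_q\|^2 .
\end{equation}
All our statements concern this flow. The loss is a nonnegative polynomial in
$\Theta$, and $\int_0^t\|\dot\Theta\|^2\le\eta P\,\cL(\Theta(0))$. Hence solutions
are unique and exist for all $t\ge0$.

\section{Theory}

Call the weights \emph{aligned} if $W^P$ and $W^Q$ are diagonal. Equivalently,
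the blocks $p_1,q_2$ vanish and the blocks $p_2,q_1$ are diagonal. Greek
subscripts denote scalars: $p_\alpha$ and $q_\alpha$ are the diagonal entries of
$p_2$ and $q_1$, and
\[
a_\alpha=p_\alpha q_\alpha,\qquad
a_\alpha^\infty=\frac1{s_\alpha^\infty},\qquad
\tau_\alpha=\frac1{\eta Ps_\alpha^2}.
\]

\begin{theorem}[\citealp{mt}]\label{thm:main}
Let $d,N\ge1$, assume \textup{(H1)}, and let $\Theta(t)$ solve \eqref{eq:flow}.

\medskip\noindent
\textup{\textbf{(i) Null Parameters and Alignment.}}
If the blocks $p_1$ and $q_2$ vanish initially, they vanish at all times, and
$\hat y=p_2\Lambda\hat Sq_1x_q$. If the weights are aligned initially, they stay
aligned.

\medskip\noindent
For the remaining parts, assume also \textup{(H2)} and aligned initial weights.

\medskip\noindent
\textup{\textbf{(ii) Decoupled Dynamics and Fixed Point.}}
Each mode satisfies
\begin{equation}\label{eq:ode}
\tau_\alpha\dot p_\alpha=q_\alpha(1-s_\alpha^\infty a_\alpha),\qquad
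\tau_\alpha\dot q_\alpha=p_\alpha(1-s_\alpha^\infty a_\alpha).
\end{equation}
We have $a_\alpha(t)\to a_\alpha^\infty$ if and only if
$p_\alpha(0)+q_\alpha(0)\ne0$. When this holds for every mode, the prediction
tends to $\Lambda\hat S(S^\infty)^{-1}x_q$.

\medskip\noindent
\textup{\textbf{(iii) Conserved Quantities.}}
Each $p_\alpha^2-q_\alpha^2$ is constant, and hence so is
$\|p_2\|_F^2-\|q_1\|_F^2$.

\medskip\noindent
\textup{\textbf{(iv) Trajectories and Timescales.}}
If $p_\alpha(0)=q_\alpha(0)\ne0$ and $a_\alpha^0=a_\alpha(0)$, then
$p_\alpha=q_\alpha$ at all times and
\begin{equation}\label{eq:logistic}
a_\alpha(t)=\frac{a_\alpha^\infty a_\alpha^0}
{a_\alpha^0+(a_\alpha^\infty-a_\alpha^0)e^{-2t/\tau_\alpha}} .
\end{equation}
As $a_\alpha^0=\epsilon\to0$, the time needed to reach a fixed fraction
$\rho\in(0,1)$ of $a_\alpha^\infty$ is
$\frac{\tau_\alpha}{2}\log\frac1{s_\alpha^\infty\epsilon}+O(1)$.

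\medskip\noindent
\textup{\textbf{(v) Loss Dynamics.}}
Along the trajectory,
\begin{equation}\label{eq:loss}
\cL=\frac12\sum_\alpha s_\alpha
\bigl(s_\alpha s_\alpha^\infty a_\alpha^2-2s_\alpha a_\alpha+1\bigr)
\end{equation}
and $\dot\cL=-\sum_\alpha s_\alpha^2\tau_\alpha^{-1}
(p_\alpha^2+q_\alpha^2)(1-s_\alpha^\infty a_\alpha)^2$. If
$p_\alpha(0)+q_\alpha(0)\neq0$ for every mode, then
\[
\cL(\infty)=\frac12\sum_\alpha
\frac{s_\alpha(s_\alpha+\Tr S)}{(N+1)s_\alpha+\Tr S}.
\]
\end{theorem}

\noindent\textbf{Idea of the Proof.}
Any one of the $2d$ rows of $Z$ can be negated without changing the law of the
prompt, because the task absorbs the sign. The weights fixed by all these
symmetries are exactly the diagonal ones, so the flow cannot leave them. At
diagonal weights, the error in coordinate $\alpha$ is
$\lambda_\alpha(a_\alpha\hat s_\alpha-1)x_{q,\alpha}$. Taking mean squares gives
\eqref{eq:loss}, and the rest follows from that formula
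(Appendix~\ref{app:proof}).

\medskip\noindent\textbf{Comparison with the Original Derivation.}
\citet{mt} compute and average three matrix gradients and infer the fourth by
analogy. They then use a trace calculation for the conservation law, partial
fractions for the trajectory, and a second round of matrix averages for the
loss. The present proof computes one scalar expectation and no matrix gradient.
It also needs fewer assumptions. The persistence of alignment, assumed in the
original, follows from the same argument that removes $p_1$ and $q_2$. The
query's contribution to $ZZ^\top$, discarded there for large $N$, is kept.

\section{Application to Gaussian Contexts}

Part (i) does not use (H2), so the same method gives the exact loss for
Gaussian inputs. For aligned weights put
\[
\kappa=1+\frac1N,\qquad
A=\sum_\alpha s_\alpha p_\alpha^2,\qquad
B=\sum_\alpha s_\alpha^2q_\alpha^2 ,
\]
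and write $z_+=\max(z,0)$. The following result is proved in
Appendix~\ref{app:gauss}.

\begin{theorem}\label{thm:gauss}
Assume \textup{(H1)} with independent $\mathcal N(0,S)$ inputs. Let $\Theta(t)$
solve \eqref{eq:flow} from aligned weights with all $p_\alpha(0),q_\alpha(0)>0$.

\medskip\noindent
\textup{\textbf{(i) Exact Loss.}}
At any aligned weights,
\begin{equation}\label{eq:gloss}
\cL=\frac12\sum_\alpha s_\alpha
\bigl(\kappa s_\alpha^2a_\alpha^2-2s_\alpha a_\alpha+1\bigr)+\frac{AB}{2N}.
\end{equation}

\noindent
\textup{\textbf{(ii) Validity of the Decoupled Solution.}}
Suppose $p_\alpha(0)=q_\alpha(0)$ for all $\alpha$. If $S$ is not a multiple of
$I$, then \eqref{eq:ode} fails at $t=0$, for every $N$. If $S$ is a multiple of
$I$ and all modes start equal, then \eqref{eq:ode}--\eqref{eq:loss} are exact.
For any fixed $S$, $\eta P$ and such balanced initial weights,
\eqref{eq:logistic} holds with error $O(1/N)$ on each bounded time interval.

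\medskip\noindent
\textup{\textbf{(iii) Corrected Fixed Point.}}
Let $\theta>0$ be the unique solution of
$(N+1)\theta=\sum_\beta(\sqrt{s_\beta}-\theta)_+$. Then
\begin{equation}\label{eq:glimit}
\lim_{t\to\infty}a_\alpha(t)
=\frac1{\kappa s_\alpha}\Bigl(1-\frac{\theta}{\sqrt{s_\alpha}}\Bigr)_+ .
\end{equation}
\end{theorem}

\noindent\textbf{Origin of the Coupling.}
An off-diagonal entry $\hat S_{\alpha\beta}$ carries coordinate $\beta$ of the
query to coordinate $\alpha$ of the output, with weight $p_\alpha q_\beta$. This
is the source of the cross terms in
$AB=\sum_{\alpha,\beta}s_\alpha s_\beta^2p_\alpha^2q_\beta^2$. Replacing
$p_\alpha$ by $p_\beta$ in this sum turns \eqref{eq:gloss} into \eqref{eq:loss}.
The replacement changes nothing when $p_2$ is a multiple of $I$. This is
consistent with the appearance of $(S^\infty)^{-1}$ for scalar outputs, where
there is a single output weight \citep{ahn,zfb}.

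\medskip\noindent\textbf{A Mode That Vanishes.}
For any $N$, take $d=2$ and $S=\diag((N+3)^2,1)$. Then
$\theta=(N+3)/(N+2)>1$, so the second mode tends to zero. Formula
\eqref{eq:logistic} predicts a positive limit. Thus the fixed point and the
trajectory in Theorem~\ref{thm:main} can both fail without (H2).

\section{Discussion}

With a diagonal context covariance, the dynamics of \citet{mt} follow from a
sign symmetry and one scalar second moment. The proof separates two properties
that have different causes. Persistence of alignment comes from symmetry, and it
holds for Gaussian contexts too. Independence of the modes uses (H2). With
Gaussian contexts the modes interact through the two sums $A$ and $B$, and from
positive aligned weights only those with $s_\alpha>\theta^2$ survive.

Like the original analysis, ours concerns the averaged flow. We do not estimate
its distance from stochastic gradient descent with a finite step and a fixed
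finite set of tasks. Nor do we address the experiments of \citet{mt} on
non-linear transformers.

\clearpage
\appendix
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\subsection{Null Parameters and Alignment}

Let $R=\diag(R_1,R_2)$ be any $2d\times2d$ sign matrix. By (H1), the substitution
\[
(X,x_q,\Lambda)\mapsto(R_1X,\;R_1x_q,\;R_2\Lambda R_1)
\]
preserves the law of the data. It sends $Z$ to $RZ$ and $y_q$ to $R_2y_q$. If we
also conjugate both weight matrices by $R$, then by \eqref{eq:layer} the output
$f(Z)$ becomes $Rf(Z)$, and $\hat y$ becomes $R_2\hat y$. Hence
$\cL(R\Theta R)=\cL(\Theta)$.

Conjugation by $R$ is a linear isometry, so $R\Theta(t)R$ also solves
\eqref{eq:flow}. By uniqueness, weights that commute with $R$ initially do so at
all times. Commuting with $\diag(I,-I)$ means that the blocks $p_1,q_2$ vanish,
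and commuting with every $R$ means being diagonal. When $p_1$ and $q_2$ vanish,
the prediction uses only the lower left block of $ZZ^\top/N$, which is
$\Lambda\hat S$. Thus $\hat y=p_2\Lambda\hat Sq_1x_q$, and (i) is proved.

\subsection{Loss and Dynamical Equations}

At any aligned weights, (H2) gives
\[
(\hat y-y_q)_\alpha=\lambda_\alpha\,(a_\alpha\hat s_\alpha-1)\,x_{q,\alpha}.
\]
The three factors are independent. Their mean squares are $1$,
$s_\alpha s_\alpha^\infty a_\alpha^2-2s_\alpha a_\alpha+1$ and $s_\alpha$, which
proves \eqref{eq:loss}. Varying $p_\alpha$ or $q_\alpha$ keeps the weights
aligned, so these two partial derivatives of $\cL$ can be read from
\eqref{eq:loss}. Since
$\partial\cL/\partial a_\alpha=-s_\alpha^2(1-s_\alpha^\infty a_\alpha)$, the flow
\eqref{eq:flow} becomes \eqref{eq:ode}.

\subsection{Conserved Quantity and Solution}

Drop the index $\alpha$. Equation \eqref{eq:ode} gives $p\dot p=q\dot q$, which
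is (iii). It also gives
\begin{equation}\label{eq:scalar}
\tau\frac{d}{dt}(p\pm q)=\pm(1-s^\infty a)(p\pm q),\qquad
\tau\dot a=(p^2+q^2)(1-s^\infty a).
\end{equation}
So each of $p\pm q$ is either always zero or never zero. There are three cases.

If $p(0)=-q(0)$, then $a=-p^2\le0$ at all times, and $a$ cannot tend to
$a^\infty$.

If $p(0)\ne\pm q(0)$, then $p^2+q^2$ is at least the positive constant
$|p^2-q^2|$. By \eqref{eq:scalar}, $1-s^\infty a$ tends to zero exponentially.

If $p(0)=q(0)\ne0$, then $p=q\ne0$ at all times, and \eqref{eq:scalar} reads
$\tau\frac{d}{dt}(1/a)=-2(1/a-s^\infty)$. Therefore
\[
\frac1{a(t)}-s^\infty=\Bigl(\frac1{a^0}-s^\infty\Bigr)e^{-2t/\tau},
\]
which is \eqref{eq:logistic}, and again $a\to a^\infty$. Starting from
$a^0=\epsilon<\rho a^\infty$, the value $\rho a^\infty$ is reached at time
$\frac\tau2\log\frac{\rho(1-s^\infty\epsilon)}{(1-\rho)s^\infty\epsilon}$. This
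proves (iv) and the convergence criterion in (ii).

Finally, substituting $a_\alpha=1/s_\alpha^\infty$ into
$\hat y_\alpha=\lambda_\alpha a_\alpha\hat s_\alpha x_{q,\alpha}$ and into
\eqref{eq:loss} gives the limiting prediction and loss. The formula for $\dot\cL$
is the chain rule applied to \eqref{eq:loss} and \eqref{eq:scalar}. \qed

\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

\subsection{Loss and Dynamical Equations}

By Theorem~\ref{thm:main}(i) the weights stay aligned. At aligned weights,
\[
(\hat y-y_q)_\alpha=\lambda_\alpha\sum_\beta
(p_\alpha\hat S_{\alpha\beta}q_\beta-\delta_{\alpha\beta})\,x_{q,\beta}.
\]
The coordinates of $x_q$ are uncorrelated, so (H1) and \eqref{eq:moments} give
\[
2\cL=\sum_{\alpha,\beta}s_\beta\Bigl[\delta_{\alpha\beta}(s_\alpha a_\alpha-1)^2
+\frac{s_\alpha s_\beta(1+\delta_{\alpha\beta})}{N}\,p_\alpha^2q_\beta^2\Bigr].
\]
This is \eqref{eq:gloss}, and proves (i). Differentiating it, with
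$g_\alpha=1-\kappa s_\alpha a_\alpha$, we obtain
\begin{equation}\label{eq:gode}
\tau_\alpha\dot p_\alpha=g_\alpha q_\alpha-\frac{B}{Ns_\alpha}\,p_\alpha,\qquad
\tau_\alpha\dot q_\alpha=g_\alpha p_\alpha-\frac AN\,q_\alpha .
\end{equation}

\subsection{Comparison with the Decoupled System}

At a point where $p_\beta=q_\beta>0$ for all $\beta$, equation \eqref{eq:gode}
gives
\[
\tau_\alpha(\dot p_\alpha-\dot q_\alpha)
=\frac{p_\alpha}{Ns_\alpha}\sum_\beta s_\beta(s_\alpha-s_\beta)a_\beta .
\]
If $S$ is not a multiple of $I$ and $s_\alpha$ is its largest eigenvalue, the
right side is positive. Under \eqref{eq:ode} it would be zero.

If $S=sI$ and all modes equal $(p,q)$, then $A=dsp^2$ and $B=ds^2q^2$. At such
points \eqref{eq:gode} agrees with \eqref{eq:ode}, and \eqref{eq:gloss} agrees
with \eqref{eq:loss}. The solution of \eqref{eq:ode} keeps the modes equal, so by
uniqueness it is the solution of \eqref{eq:gode}.

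For general $S$, the right sides of \eqref{eq:ode} and \eqref{eq:gode} are
polynomials in the weights and the parameter $1/N$. They coincide at $1/N=0$,
where the balanced solution is logistic and exists for all $t\ge0$. By smooth
dependence on parameters, the two solutions differ by $O(1/N)$ on each bounded
interval. This proves (ii).

\subsection{Convergence and Fixed Point}

We use the theorem of \citet{loj}: a bounded forward trajectory of the gradient
flow of a real-analytic function on $\R^n$ converges to a critical point
\citep[see also][]{absil}.

By \eqref{eq:gode},
$\sum_\alpha(p_\alpha\dot p_\alpha-q_\alpha\dot q_\alpha)=\eta P(AB-BA)/N=0$. So
the difference of $\sum_\alpha p_\alpha^2$ and $\sum_\alpha q_\alpha^2$ is
constant. Their product is bounded, because the preceding expression for $2\cL$
gives $AB\le2N\cL(\Theta(t))\le2N\cL(\Theta(0))$. The trajectory is therefore
bounded, and it converges to a critical point.

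Fix a mode, drop its index, and rewrite \eqref{eq:gode} as
\[
\tau\dot p=q-up,\qquad \tau\dot q=p-vq,\qquad\text{where}\quad
u=\kappa sq^2+\frac B{Ns},\quad v=\kappa sp^2+\frac AN .
\]
While $p,q>0$ we have $\tau\dot p\ge-up$ and $\tau\dot q\ge-vq$, so neither
reaches zero in finite time. From now on, symbols without a time argument denote
limits, and we set $\theta=\sqrt{AB}/N$. Since $q=up$ and $p=vq$, the limits $p$
and $q$ are both positive or both zero.

Suppose both are positive. Then $gq=Bp/(Ns)$ and $gp=Aq/N$. Thus $g>0$, and
multiplying the two equations gives $g=\theta/\sqrt s$. Hence
$\kappa sa=1-\theta/\sqrt s>0$.

Suppose both are zero, so that $uv=\theta^2/s$. If $uv<1$, choose $w>u$ with
$wv<1$. For all large $t$,
\[
\tau\frac d{dt}\bigl(p(t)+wq(t)\bigr)
=\bigl(w-u(t)\bigr)p(t)+\bigl(1-wv(t)\bigr)q(t)>0 .
\]
A positive, eventually increasing function cannot tend to zero. Hence
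$uv\ge1$, that is, $\theta\ge\sqrt s$.

In both cases \eqref{eq:glimit} holds with this $\theta$, and $\theta>0$, so
$A>0$. It remains to identify $\theta$. Multiplying $gp=Aq/N$ by $s^{3/2}p$ gives
$\theta sp^2=As^{3/2}a/N$ in the first case, and this identity is trivial in the
second. Summing over the modes and dividing by $A$ yields
\[
N\theta=\sum_\alpha s_\alpha^{3/2}a_\alpha
=\frac1\kappa\sum_\alpha(\sqrt{s_\alpha}-\theta)_+ .
\]
Since $\kappa N=N+1$, this is the equation in (iii). Its left side is strictly
increasing in $\theta$ and its right side is nonincreasing, so the solution is
unique. \qed

\end{document}
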